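# MINIMAX LEARNING OF AVERAGE PATH-DEPENDENT UTILITY IN CONTINUING MDPS: THE VALUE OF A SECOND SCORE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With additive rewards, a transition is worth the same in every context, so there is no reason to evaluate it twice. We show that for average path-dependent utility (APDU) a second evaluation changes the complexity of learning. We consider an unknown utility that is only assumed to be nearly additive, and a learner that takes $T$ steps, of which $Q$ may be scored in more than one context. We determine the minimax error of global policy optimisation up to logarithmic factors, for every $Q$, every finite ergodic MDP, and every class of Markov policies with action probabilities bounded below. For bounded non-additivity, random transitions and $d\ge2$ policy parameters, accuracy $\varepsilon$ is attainable exactly when $T+Q/\varepsilon\gtrsim\varepsilon^{-2-d/2}$. A third score brings no further gain. At a nondegenerate optimum, second scores give polylogarithmic regret, while single scores can force regret $\widetilde\Omega(\sqrt T)$. The lower bounds hold with noise-free feedback and known dynamics. They cover all methods based on per-step rewards or utility increments, including Average Utility Actor–Critic.

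## 1 INTRODUCTION

Many continuing tasks are judged by properties of whole stretches of behaviour. The operator of a server may dislike certain sequences of decisions, or may want the mix of admitted customers to stay balanced. Such an operator can often score a log without being able to write down a reward function.

Anonymous (2026) formalised this setting. Let $\tau_{b:e}=(S_b,A_b,\dots,S_e)$ be a piece of the trajectory and $u(\tau_{b:e})$ its utility. The *average path-dependent utility* of a stationary Markov policy $\pi$ is

$$J(\pi):=\lim_{n\to\infty}J_n(\pi),\qquad J_n(\pi):=\frac1n\,\mathbb E_\pi[u(\tau_{0:n})].\tag{1}$$

They derived policy-gradient theorems for $J$ and proposed Average Utility Actor–Critic (AUAC), which learns from the increments

$$u(\tau_{0:t+L})-u(\tau_{0:t}).\tag{2}$$

They prefer increments to scores of isolated windows, because cutting a trajectory loses the utility that straddles the cut. Their analysis does not say whether a good policy can be learned, how much experience this takes, or whether Eq. 2 is the right feedback.

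We answer these questions in the minimax sense. The utility lost at a cut turns out to be the quantity that a learner should measure. Measuring it requires scoring the same transitions twice, once as a block and once as two halves.

**Contributions.** First, we give one formula for the minimax error and regret in terms of the number of steps, the number of second scores, and the packing numbers of the policy class (Theorem 1). The bounds match for each individual MDP and policy class. In a deterministic MDP, second scores can be simulated by replay. A single random transition is enough to rule this out.

Second, we prove two exponential separations. At a nondegenerate optimum, second scores reduce the regret from $\widetilde\Omega(\sqrt T)$ to polylogarithmic (Theorem 2). If the evaluator is never restarted, even a smooth occupancy functional can require exponentially many steps (Theorem 3).

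Finally, we give an optimal algorithm. When second scores are unrestricted, it needs no knowledge of the dynamics, the memory of the utility, or its degree of non-additivity.

## 2 RELATED WORK

**General and non-Markovian utilities.** General-utility RL optimises a known functional of the occupancy measure (Zhang et al., 2020). Ganesh & Aggarwal (2026) obtain sample complexity $\widetilde O(\varepsilon^{-2})$ for known concave scalarisations. Kar et al. (2026) develop policy gradients for non-Markovian processes with observed per-step rewards. Our utility is unknown, need not be concave, and need not be a function of the empirical occupancy measure.

**Trajectory and segment feedback.** Efroni et al. (2021) study one score per episode. Du et al. (2025) and Liu et al. (2026) score disjoint segments of an additive reward, and find that finer segments help little under sum feedback. Ren & Xie (2026) treat known nonlinear aggregations of latent rewards offline. In these models each transition enters one score.

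**Multilevel estimation.** Our algorithm builds on several existing ideas. Importance sampling across policies underlies the episodic regret bounds of Papini et al. (2019) and Metelli et al. (2021). Pairing coarse parameter grids with many samples, and fine grids with few, is the multilevel method of Heinrich (2001). The difference between a block and its halves was used for functions of expectations by Blanchet & Glynn (2015). Moment bounds on the failure of additivity, and the dyadic decomposition behind Lemma 1, come from Mathieu & Sisto (2020).

**Two-point bandit feedback.** The closest analogue of Theorem 2 is in bandit convex optimisation. Evaluating one loss function at two points allows logarithmic regret (Agarwal et al., 2010), while one noisy evaluation forces $\Omega(\sqrt T)$ (Shamir, 2013). In our setting both scores concern one realised trajectory, and the feedback is exact. The noise in our lower bounds has to be produced by a deterministic utility.

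## 3 PRELIMINARIES

**Continuing MDPs and ergodicity.** Fix finite sets $\mathcal S,\mathcal A$, a transition kernel $P$, and a set $\Pi$ of at least two stationary Markov policies. Put $D=|\mathcal S||\mathcal A|$, and let $\|\cdot\|$ be the maximum norm on $\mathbb R^D$.

- **Assumption 1: ergodicity.** There is $p>0$ with $\pi(a|s)\ge p$ for all $\pi\in\Pi$ and all $(s,a)$. The uniform policy induces an irreducible, aperiodic chain.

Write $\mathbb P_{\pi,s}$ for the law of the process started at $s$. Write $\mathbb P_\pi$ for its law started from the stationary distribution $d_\pi$. Some power of the induced kernel $P_\pi$ has all entries bounded below uniformly in $\pi$. Doeblin's theorem therefore gives

$$\|P_\pi^t(s,\cdot)-d_\pi\|_1\le Ce^{-ct},\qquad d_\pi(s)\ge c.\tag{3}$$

**Occupancy measures.** Let $\mu_\pi(s,a)=d_\pi(s)\pi(a|s)$, and let $\widehat\mu(\tau)$ be the empirical state–action distribution of a path. Since $d_\pi\ge c$,

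$$\|\pi-\pi'\|\le C\|\mu_\pi-\mu_{\pi'}\|.\tag{4}$$

**Packing numbers.** For $\Gamma\subseteq\Pi$, let $N_\Gamma(n)$ be the largest size of a subset of $\Gamma$ with pairwise distances greater than $n^{-1/2}$. Put $N=N_\Pi$. A largest such subset covers $\Gamma$ at radius $n^{-1/2}$, so

$$N(n)\le N(n')\le(9n'/n)^{D/2}N(n)\qquad(n'\ge n).\tag{5}$$

We call $\Pi$ *$d$-dimensional* if $N(n)$ is within constant factors of $n^{d/2}$. A bi-Lipschitz image of $[0,1]^d$ is an example.

**Conventions.** The positive constants $c,C$ may depend on $P$, $\Pi$ and the exponent $\gamma$ below. The symbols $\lesssim,\gtrsim,\asymp$ hide factors $C(\ln T)^C$. All results are for sufficiently large $T$. Throughout, $\ell$ is the smallest power of two with $\ell\ge\ln^2T$.

## 4 AVERAGE PATH-DEPENDENT UTILITY AND ITS FEEDBACK

**Nearly additive utilities.** A utility is a real function on finite paths that vanishes on paths of length zero. Its *defect* at a cut is the utility of the whole path minus the utilities of the two pieces. Fix $\gamma\in[0,1)$.

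- **Assumption 2: defect of order $\gamma$.** We have $|u|\le1$ on one-step paths. For all $0<k<n$, under every $\mathbb P_{\pi,s}$ with $\pi\in\Pi$,
$$\big\|u(\tau_{0:n})-u(\tau_{0:k})-u(\tau_{k:n})\big\|_{L^4}\le n^\gamma.\tag{6}$$

Let $\mathcal U_\gamma$ be the set of these utilities. Up to scaling, $\mathcal U_0$ contains all additive rewards and all counts of finite patterns. The classes also contain occupancy utilities $u(\tau_{0:n})=nF(\widehat\mu(\tau_{0:n}))$. One can take $\gamma=0$ if $\nabla F$ is Lipschitz, and $\gamma=1/2$ if $F$ is Lipschitz (Appendix A).

**Lemma 1.** *For $u\in\mathcal U_\gamma$ and $\pi\in\Pi$, the limit in Eq. 1 exists and $|J(\pi)|\le C$. Moreover, for powers of two $n$:*

1. $|J_n(\pi)-J(\pi)|\le Cn^{\gamma-1}$.
2. $\|u(\tau_{0:n})/n-J_n(\pi)\|_{L^4}\le C\ln(2n)\max\{n^{-1/2},n^{\gamma-1}\}$ *under every $\mathbb P_{\pi,s}$.*
3. *If $\pi'\in\Pi$ and $\|\pi-\pi'\|\le T^{-2}$, then* $|J(\pi)-J(\pi')|\le CT^{\gamma-1}$. □

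**Scores.** The learner takes $T$ steps along one trajectory, choosing actions by any rule. At any time after transition $t$, it may choose a context $b\le t$ and request the exact *score*

$$u(\tau_{b:t+1})-u(\tau_{b:t}).\tag{7}$$

Obtaining $u(\tau_{b:e})$ costs one score for each transition of the segment. A *$(T,Q)$-learner*, with $0\le Q\le T$, may score every transition once. It may score up to $Q$ transitions of its choice any number of times.

The case $Q=0$ includes per-step non-Markovian rewards, the increments in Eq. 2, and scores of disjoint segments. It includes AUAC, with or without restarts of the evaluator.

**Objective.** The learner outputs $\widehat\pi\in\Pi$. With $J^*=\sup_\Pi J$, the minimax error is

$$\mathcal E(T,Q):=\inf_{(T,Q)\text{-learners}}\ \sup_{u\in\mathcal U_\gamma}\mathbb E\big[J^*-J(\widehat\pi)\big].$$

The minimax regret $\mathrm{Reg}(T,Q)$ is defined likewise. Here the learner selects $\pi_t\in\Pi$, draws $A_t\sim\pi_t(\cdot|S_t)$, and pays $\sum_{t<T}(J^*-J(\pi_t))$. In both definitions the learner may know $P$.

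## 5 INTRODUCING THE SECOND SCORE

**Motivation.** Take $\gamma=0$. A preference that involves $n$ consecutive steps contributes about $1/n$ per step. It can distinguish policies that are $n^{-1/2}$ apart, so it has to be measured at $N(n)$ policies.

With one score, this small effect is buried under short-range contributions. These are deterministic, but they may depend on the last $\ln^2T$ steps. In a random environment such contexts typically never recur, so the contributions behave like fresh noise of nearly constant size.

With two scores, the learner can subtract the halves of a block from the whole. The fluctuation of the block utility, of order $\sqrt n$, cancels and leaves a term of order one. At scale $n$, a rescored transition should therefore be worth $n$ ordinary ones.

For general $\gamma$, this suggests the effective sample size and rate

$$I(n):=T\min\{1,n^{1-2\gamma}\}+Q\,n^{1-2\gamma},$$

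$$\boxed{\ \Psi(T,Q):=\sup_{n\in\mathbb N}\psi(n),\qquad\psi(n):=\min\Big\{n^{\gamma-1},\ \sqrt{N(n)/I(n)}\Big\}.\ }\tag{8}$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold uniformly over $0\le Q\le T$.*

1. ***Random transitions.*** *If some $P(\cdot|s,a)$ is not a point mass, then*
$$\mathcal E(T,Q)\asymp\Psi(T,Q),\qquad\mathrm{Reg}(T,Q)\asymp T\,\Psi(T,Q).$$
2. ***Deterministic transitions.*** *Otherwise, $\mathcal E(T,Q)\asymp\Psi(T,T)$ for every $Q$.*
3. ***Attainment.*** *Algorithm 1 has error $\lesssim\Psi(T,Q)$. It does not use $P$ and scores no transition more than twice. For $Q=T$ it does not use $\gamma$ either.*
4. ***Hard utilities.*** *For $Q\in\{0,T\}$, the lower bounds already hold for finite-memory utilities that satisfy the defect bound on every path.* □

For a $d$-dimensional class, random transitions and $\gamma\le1/2$, maximising in Eq. 8 gives the following rates.

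| Feedback | Minimax error | Steps for accuracy $\varepsilon$ when $\gamma=0$ |
|---|---|---|
| One score ($Q=0$) | $T^{-\frac{2-2\gamma}{d+4-4\gamma}}$ | $\varepsilon^{-2-d/2}$ |
| Two or more ($Q=T$) | $T^{-\min\{\frac12,\frac{2-2\gamma}{d+2}\}}$ | $\varepsilon^{-\max\{2,\,1+d/2\}}$ |

For $\gamma=0$ and $d\ge2$, the ratio $n^{d/2}/(T+Qn)$ increases with $n$. Up to logarithms, accuracy $\varepsilon$ is thus attainable exactly when

$$T+Q/\varepsilon\gtrsim\varepsilon^{-2-d/2}.$$

For $\gamma\ge1/2$, second scores do not change the rate.

## 6 EXPONENTIAL SEPARATIONS

The advantage of a second score is larger still for well-behaved objectives. Call $u$ *$\lambda$-nondegenerate* if there is $\pi^*\in\Pi$ with

$$\lambda\|\pi-\pi^*\|^2\le J^*-J(\pi)\le\lambda^{-1}\|\pi-\pi^*\|^2\qquad\text{for all }\pi\in\Pi.$$

This does not require concavity.

**Theorem 2.** *Let $\gamma=0$.*

1. ***Two scores.*** *For every $P,\Pi$ satisfying Assumption 1 and every $\lambda>0$, some $(T,T)$-learner has regret at most $C_\lambda(\ln T)^C$ on all $\lambda$-nondegenerate $u\in\mathcal U_0$.*
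2. ***One score.*** *There are a two-state, two-action MDP and a one-parameter policy class for which every $(T,0)$-learner has regret at least $c\sqrt T/\ln^4T$ on some $\frac14$-nondegenerate utility. This utility has defect at most $1$ on every path, and its objective is strongly concave.* □

A learner with $Q=0$ may still restart the evaluator. Read literally, Eq. 2 does not allow this, and the restriction is costly.

**Theorem 3.** *Let $\Pi$ be $d$-dimensional with $d>1$. For every learner that only uses the context $b=0$, there is a smooth $F$ such that $u(\tau_{0:n})=nF(\widehat\mu(\tau_{0:n}))$ lies in $\mathcal U_0$ and*

$$\mathbb E[J^*-J(\widehat\pi)]\ge c\,(\ln T)^{-2/(d-1)}.\qquad\square$$

## 7 ALGORITHM

We estimate the terms of

$$J=J_m+(J_{2m}-J_m)+(J_{4m}-J_{2m})+\cdots$$

separately, each on its own cover of the policy class. For a block $\sigma$ of length $n$ with halves $\sigma',\sigma''$, put

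$$Y_m(\sigma)=\frac{u(\sigma)}m,\qquad Y_n(\sigma)=\frac{u(\sigma)-u(\sigma')-u(\sigma'')}n\quad(n>m).$$

Only the levels $n>m$ need second scores. Given a finite $\Gamma\subseteq\Pi$ and budgets $Q'\le T'\le T$, define

$$\varphi_1(n)=\max\{1,n^{\gamma-1/2}\}\sqrt{N_\Gamma(n)/T'},\qquad\varphi_2(n)=n^{\gamma-1}\min\Big\{1,\sqrt{nN_\Gamma(n)/Q'}\Big\},$$

with $1/0=\infty$. The base level $m$ is the smallest power of two $m\ge\ell$ with $\varphi_1(2m)\ge\varphi_2(2m)/\ell^2$. If $Q'=T'$, then $\varphi_1\ge\varphi_2$, so $m=\ell$ for every $\gamma$.

**Algorithm 1** Multiscale Rescoring

**Require:** candidate set $\Gamma$; budgets $T',Q'$.

1. For $n=m,2m,4m,\dots$, set $B_n=T'$ if $n=m$ and $B_n=Q'$ otherwise. Let $K_n=\lfloor B_n/(3n\ell^2N_\Gamma(n))\rfloor$. Perform Steps 2–5 at each level, stopping before the first $n$ with $K_n=0$.
2. Choose $N_\Gamma(n)$ centres in $\Gamma$ that cover it at radius $n^{-1/2}$. Assign each $\pi\in\Gamma$ to a nearest centre.
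3. Under each centre $\bar\pi$, perform $\ell K_n$ consecutive runs of $3n$ steps.
4. For each run $\tau_{0:3n}$, obtain $Y'=Y_n(\tau_{0:n})$ and $Y=Y_n(\tau_{2n:3n})$. For each $\pi$ assigned to $\bar\pi$, form
$$W=\prod_{t=n}^{3n-1}\frac{\pi(A_t|S_t)}{\bar\pi(A_t|S_t)},\qquad X=\begin{cases}W(Y-Y')+Y'&\text{if }N_\Gamma(n)>1,\\(W-1)(Y-Y')&\text{if }N_\Gamma(n)=1.\end{cases}$$
5. Average $X$ over each of $\ell$ consecutive groups of $K_n$ runs. Let $\widehat y_n(\pi)$ be a median of these averages.
6. Return $\widehat J=\sum_n\widehat y_n$ and a maximiser $\widehat\pi$ of $\widehat J$ over $\Gamma$.

There are at most $\ell$ levels, and level $n$ takes at most $B_n/\ell$ steps, so both budgets are respected. For Theorem 1(3), take $(T',Q')=(T,Q)$ and let $\Gamma$ be a $T^{-2}$-net of $\Pi$ with at most $(T^2+1)^D$ points.

## 8 EXAMPLES

We apply the results with $\gamma=0$ to the two environments of Anonymous (2026). A forced action is modelled by giving both actions the same effect in that state and choosing between them uniformly.

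### 8.1 Two-State MDP

The transitions are deterministic, and the policy has one switching probability. Restrict it to a closed subinterval of $(0,1)$. Theorem 1(2) shows that an unknown utility of bounded defect can be optimised with error $\lesssim T^{-1/2}$ from single scores.

### 8.2 Queue Control

Here the transitions are random. Take one acceptance probability in $[p,1-p]$ for each of the two priorities, so that $d=2$. If the evaluator is never restarted, accuracy $\varepsilon$ takes at least $\exp(c\varepsilon^{-1/2})$ steps in the worst case. It takes $\widetilde\Theta(\varepsilon^{-3})$ steps with restarts, and $\widetilde\Theta(\varepsilon^{-2})$ steps with second scores.

## 9 CONCLUSION

We determined the minimax cost of optimising an unknown average path-dependent utility, and the exchange rate between experience and repeated evaluation. Utility increments can be polynomially or exponentially less efficient than scoring a block together with its halves.

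The results are worst-case and statistical. The hard utilities use large random tables, the algorithm enumerates a net, and the logarithmic factors depend on the size of the MDP. Efficient implementations, and policy classes that approach deterministic policies, remain open.

## A APPENDIX: BASIC ESTIMATES

We use Burkholder's (1973) inequality in the following form. For martingale differences $X_j$ and $r\ge2$,

$$\Big\|\sum_jX_j\Big\|_{L^r}\le C_r\Big(\sum_j\|X_j\|_{L^r}^2\Big)^{1/2}.$$

### A.1 Sums over blocks

Let $V$ be a function of paths of length $k$, with $\|V\|_{L^r}\le v$ under $\mathbb P_{\pi,s}$ for every $s$. Put $V_j=V(\tau_{jk:(j+1)k})-\mathbb E_\pi V$ and $H(s)=\sum_{j\ge0}\mathbb E_{\pi,s}V_j$. By Eq. 3, $|H|\le Cv$. The variables $V_j+H(S_{(j+1)k})-H(S_{jk})$ are martingale differences. Hence, from any initial state,

$$\Big\|\sum_{j<K}V_j\Big\|_{L^r}\le C_r\,v\sqrt K.\tag{9}$$

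In particular, $\widehat\mu(\tau_{0:n})-\mu_\pi$ has $L^r$ norm at most $C_rn^{-1/2}$.

Suppose $F$ is within $C\|\mu-\mu_\pi\|^\alpha$ of an affine function, which may depend on $\pi$. Then $nF(\widehat\mu)$ is within $Cn^{1-\alpha/2}$ of an additive utility in $L^4$. Taking $\alpha=2$ and $\alpha=1$ verifies the examples in Section 4.

### A.2 Importance weights

Let $\delta=\|\pi-\bar\pi\|\le n^{-1/2}$. Put $x_t=\pi(A_t|S_t)/\bar\pi(A_t|S_t)-1$ and $W_k=\prod_{t<k}(1+x_t)$. Under $\bar\pi$, the $x_t$ are martingale differences bounded by $\delta/p$. The conditional mean of $(1+x_t)^4$ is thus at most $1+C\delta^2$, so $\|W_k\|_{L^4}\le C$ for $k\le2n$. Applying Burkholder's inequality to $W_{2n}-1=\sum_{t<2n}W_tx_t$ gives

$$\|W_{2n}-1\|_{L^4}\le C\sqrt n\,\|\pi-\bar\pi\|.\tag{10}$$

### A.3 Proof of Lemma 1

By stationarity and Eq. 6, $|J_{2n}-J_n|\le(2n)^{\gamma-1}$. Hence $J_n$ converges along powers of two to a limit $J$ that satisfies part 1 and $|J|\le C$. For general $n$, split off the blocks of its binary expansion, largest first. This gives $|nJ_n-nJ|\le C\sum_{2^j\le n}2^{j\gamma}=o(n)$, so the full limit exists.

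For part 2, halve the path repeatedly. This writes $u(\tau_{0:n})$ as the sum of its one-step utilities plus, for each $k=2,4,\dots,n$, the midpoint defects of $n/k$ consecutive blocks of length $k$. By Eq. 9, the centred $L^4$ norm is at most

$$C\sum_{k=1,2,4,\dots,n}k^\gamma\sqrt{n/k}\le C\ln(2n)\max\{n^{1/2},n^\gamma\}.$$

In particular, $\|u(\tau_{0:n})/n\|_{L^4}\le C$.

For part 3, take a power of two $n\in[T,2T)$ and put $Y=u(\tau_{n:2n})/n$. By Eq. 10, $|\mathbb E_{\pi,s}Y-\mathbb E_{\pi',s}Y|\le CT^{-3/2}$. By Eq. 3, these expectations are within $Ce^{-cn}$ of $J_n(\pi)$ and $J_n(\pi')$. Now apply part 1. □

### A.4 Properties of the rate

We have $I(n)\le2Tn^{1-2\gamma}$. Therefore

$$\psi(1)\ge(2T)^{-1/2},\qquad\psi(T)\ge T^{\gamma-1}/\sqrt2.\tag{11}$$

For $n>T$ it follows that $\psi(n)\le\sqrt2\,\psi(T)$. For $n<\ell$ we have $I(\ell)\le\ell I(n)$, and so $\psi(n)\le\ell\,\psi(\ell)$. Thus

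$$\Psi(T,Q)\lesssim\max_{\ell\le n\le T}\psi(n).\tag{12}$$

## B APPENDIX: UPPER BOUNDS

Throughout, $|\Gamma|\le(T^2+1)^D$ and $T'\ge T_0:=\lceil3\ell^3(9\ell)^{D/2}\rceil$. No constant depends on $\Gamma$, $T'$ or $Q'$.

### B.1 The error at one level

Let $y_n(\pi)=\mathbb E_\pi Y_n$. Then $y_m=J_m$, and $y_n=J_n-J_{n/2}$ for $n>m$. Let $v_n$ be the supremum of $\|Y_n-y_n(\pi)\|_{L^4}$ over the laws $\mathbb P_{\pi,s}$. By Lemma 1 and Eq. 6,

$$v_m\lesssim\max\{m^{-1/2},m^{\gamma-1}\},\qquad v_n\le2n^{\gamma-1}\quad(n>m).$$

Consider one run, conditionally on everything before it.

**Mean.** Given the first block, $W$ has mean one and changes the law of the next $2n$ steps from $\bar\pi$ to $\pi$. The middle block serves as a burn-in. By Eq. 3, $\mathbb EX$ is within $Ce^{-cn}\le T^{-2}$ of $y_n(\pi)-\beta_n$. Here $\beta_n=0$ if there are several centres, and $\beta_n=y_n(\bar\pi)$ if there is one. In both cases $\beta_n$ is the same for all $\pi\in\Gamma$.

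**Variance.** Put $y=y_n(\bar\pi)$. With several centres,

$$X-y=W(Y-y)-(W-1)(Y'-y).$$

By Hölder's inequality and Eq. 10, this has $L^2$ norm at most $Cv_n$. With one centre, the same tools give $\|X\|_{L^2}\le Cv_n\sqrt n\|\pi-\bar\pi\|$.

Let $R\ge\operatorname{diam}\Gamma$. If $\sqrt nR\le1$, there is only one centre. So in all cases the standard deviation of $X$ is at most $s_n:=Cv_n\min\{1,\sqrt nR\}$.

**Concentration.** After subtracting conditional means, the runs form martingale differences. By Chebyshev's inequality, each group average is within $2s_n/\sqrt{K_n}+T^{-2}$ of $y_n(\pi)-\beta_n$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, the median violates this bound with probability at most $e^{-\ell/8}$.

Take a union bound over $\Gamma$ and the levels used. With probability at least $1-T^{-3}$, all of them satisfy

$$|\widehat y_n(\pi)-y_n(\pi)+\beta_n|\lesssim v_n\min\{1,\sqrt nR\}\sqrt{nN_\Gamma(n)/B_n}+T^{-2}.\tag{13}$$

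### B.2 Summing the levels

**Lemma 2.** *With probability at least $1-T^{-3}$, there is $\beta\in\mathbb R$ such that $\max_\Gamma|\widehat J-J+\beta|\lesssim\Psi(T',Q')$.*

*Proof.* Since $N_\Gamma\le N$, we have $\min\{\varphi_1(n),\varphi_2(n)\}\le\sqrt2\,\Psi(T',Q')$ for every $n$. The ratio

$$\frac{\varphi_1(n)}{\varphi_2(n)}=\max\Big\{n^{1-\gamma}\varphi_1(n),\ \max\{n^{1/2-\gamma},1\}\sqrt{Q'/T'}\Big\}$$

is nondecreasing and unbounded. Hence $m$ exists, and $\varphi_2(n)\lesssim\Psi(T',Q')$ for all $n\ge2m$.

If $m>\ell$, minimality gives $\varphi_1(m)<\varphi_2(m)/\ell^2\le m^{\gamma-1}/\ell^2$. This implies $\varphi_1(m)\lesssim\Psi(T',Q')$. It also implies $mN_\Gamma(m)\le T'/\ell^4$, so $K_m\ge1$.

If $m=\ell$, then $K_m\ge1$ because $T'\ge T_0$. In this case $\varphi_1(m)\lesssim T'^{-1/2}\lesssim\Psi(T',Q')$ by Eqs. 5 and 11.

By Eq. 13, the base level has error $\lesssim\varphi_1(m)+T^{-2}$. Every higher level used has $nN_\Gamma(n)\le Q'$, so its error is $\lesssim\varphi_2(n)+T^{-2}$.

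Let $n$ be the first unused level. The means of the levels used sum to $J_{n/2}$, which is within $Cn^{\gamma-1}$ of $J$. Since $K_n=0$, we have $nN_\Gamma(n)\gtrsim Q'$, and so $n^{\gamma-1}\lesssim\varphi_2(n)$. Adding the errors proves the claim with $\beta=\sum\beta_n$. □

### B.3 Upper bounds in Theorem 1

**Error.** Combine Lemma 2, Lemma 1(3) and Eq. 11. The failure event contributes at most $CT^{-3}$. This proves part 3.

**Deterministic transitions.** The actions of Algorithm 1 do not depend on the scores. Run it with $T'=Q'=\lfloor T/3\rfloor$. Return to the initial state in at most $|\mathcal S|$ steps, and repeat the same actions. This produces an identical copy of the path, on which the second scores can be requested as first scores. Hence $\mathcal E(T,0)\lesssim\Psi(T,T)$.

**Regret.** We use phased elimination, starting from a $T^{-2}$-net of $\Pi$. Epoch $j$ lasts $T_j=2^jT_0$ steps and runs Algorithm 1 on the surviving policies with $Q_j=QT_j/T$. Unused steps, and a final incomplete epoch, play any survivor without scoring.

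By Eq. 8, $\Psi(T_j,Q_j)\le\sqrt{T/T_j}\,\Psi(T,Q)$. Lemma 2 therefore gives an error bound $\epsilon_j\lesssim\sqrt{T/T_j}\,\Psi(T,Q)$. After the epoch, discard every policy with $\widehat J<\max\widehat J-2\epsilon_j$.

With probability at least $1-T^{-2}$, the best policy of the net always survives, and every survivor of epoch $j$ is within $4\epsilon_j+CT^{\gamma-1}$ of $J^*$. The regret is at most

$$CT_0+\sum_j8T_j\epsilon_j+CT^\gamma\lesssim T\,\Psi(T,Q).\qquad\square$$

### B.4 Proof of Theorem 2(1)

Let $\gamma=0$ and $Q'=T'$, so that $m=\ell$ and $v_n\lesssim1/n$ at every level. Let $\Gamma$ be a $T^{-2}$-net of a set $\Pi'\subseteq\Pi$ that contains $\pi^*$ and has diameter at most $R$. Suppose $\Lambda:=T'R^2\ge1$. At level $n$ put $x=nR^2$.

- If $x\le1$, then $N_\Gamma(n)=1$. The first term in Eq. 13 is $\lesssim R/\sqrt{T'}=R^2\Lambda^{-1/2}$. If $n$ is the first unused level, the truncation error is $C/n\lesssim1/T'=R^2/\Lambda$.
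- If $x>1$, then $N_\Gamma(n)\le Cx^{D/2}$. As in Lemma 2, either kind of error is
$$\lesssim\varphi_2(n)\lesssim R^2\min\Big\{x^{-1},\sqrt{x^{D/2-1}/\Lambda}\Big\}\le R^2\Lambda^{-2/(D+2)}.$$

The last inequality uses $D\ge2$. The net and the $T^{-2}$ terms add at most $C/T\le CR^2/\Lambda$. Hence, with probability at least $1-T^{-3}$,

$$\lambda\|\widehat\pi-\pi^*\|^2\le J^*-J(\widehat\pi)\le C(\ln T)^CR^2\Lambda^{-2/(D+2)},$$

where $C$ does not depend on $\Lambda$. Choose an integer $\Lambda\ge T_0$, polylogarithmic in $T$, for which the right side is at most $\lambda R^2/8$.

Set $R_j=2^{-j/2}$ and $\Pi_0=\Pi$. Epoch $j$ lasts $2^j\Lambda$ steps, plays only policies of $\Pi_j$, and runs Algorithm 1 on a net of $\Pi_j$. With its output $\widehat\pi_j$, define

$$\Pi_{j+1}=\{\pi\in\Pi:\|\pi-\widehat\pi_j\|\le R_{j+1}/2\}.$$

By induction, with probability at least $1-T^{-2}$, every $\Pi_j$ contains $\pi^*$ and has diameter at most $R_j$. Each epoch then costs at most $2^j\Lambda R_j^2/\lambda=\Lambda/\lambda$. There are at most $1+\log_2T$ epochs. □

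## C APPENDIX: LOWER BOUNDS

We draw the utility at random before the interaction begins. A lower bound on the average error then holds for some fixed utility. Error bounds imply regret bounds, because a learner can output $\pi_t$ at a uniformly random time. By Eq. 12, for Theorem 1 it suffices to prove error $\gtrsim\psi(n)$ for each $\ell\le n\le T$.

### C.1 Two tools

**Testing.** We use the averaging argument of Auer et al. (2002). Let $\mathbb L_0,\dots,\mathbb L_M$ be probability laws and let $E_1,\dots,E_M$ be disjoint events, with $M\ge2$. By the inequalities of Pinsker and Jensen,

$$\frac1M\sum_i\mathrm{KL}(\mathbb L_0\|\mathbb L_i)\le\frac18\quad\Longrightarrow\quad\frac1M\sum_i\mathbb L_i(E_i)\le\frac1M+\frac14\le\frac34.\tag{14}$$

**Cells.** Fix a constant $\eta>0$. By Eq. 9, there is $\varrho=C_\eta n^{-1/2}$ such that $\mathbb P_\pi(\|\widehat\mu(\tau_{0:n})-\mu_\pi\|>\varrho)\le\eta$ for all $\pi\in\Pi$.

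By Eqs. 4 and 5, and because $n\ge\ell$ is large, there are $M\ge\max\{2,cN(n)\}$ policies $\pi_i\in\Pi$ whose occupancy measures are more than $4\varrho$ apart. Define

$$\mathcal B_i=\{\tau_{0:n}:\|\widehat\mu(\tau_{0:n})-\mu_{\pi_i}\|\le\varrho\},\qquad\mathcal V_i=\{\pi\in\Pi:\|\mu_\pi-\mu_{\pi_i}\|\le2\varrho\}.$$

The $\mathcal B_i$ are disjoint, the $\mathcal V_i$ are disjoint, and

$$\mathbb P_{\pi_i}(\mathcal B_i)\ge1-\eta,\qquad\mathbb P_\pi(\mathcal B_i)\le\eta\quad(\pi\notin\mathcal V_i).\tag{15}$$

### C.2 A deterministic utility that behaves like noise

Call a pair $(s,a)$ *random* if $P(\cdot|s,a)$ is not a point mass, and suppose such a pair exists. Let $s^+(s,a)$ be a most likely successor. Let $\kappa<1$ be the largest transition probability out of a random pair. Let $2g>0$ be the infimum over $\Pi$ of the stationary mass of the random pairs.

For $t\ge\ell$, set $G_t=1$ if $(S_t,A_t)$ is random and at least $g\ell$ of the preceding $\ell$ pairs are random. Otherwise set $G_t=0$. By Eq. 9 and Chebyshev's inequality, $\mathbb E_\pi G_t\ge2g-C/\ell\ge g$. Define

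$$\zeta_t=G_t\Big(\mathbf 1\{S_{t+1}=s^+(S_t,A_t)\}-P\big(s^+(S_t,A_t)\,|\,S_t,A_t\big)\Big).$$

Under every policy the $\zeta_t$ are martingale differences with $|\zeta_t|\le1$. Almost surely, $|\zeta_t|\ge c$ whenever $G_t=1$.

**The utility.** Take a table $z$ indexed by paths of length $\ell$, and tables $z',f$ indexed by paths of length $n$, such that

$$|z|\le\frac1{8\ell},\qquad|z'|\le c_1n^{\gamma-1/2},\qquad|f|\le\frac{n^{\gamma-1}}8.\tag{16}$$

With $f_t=f(\tau_{t-n:t})$, put

$$u(\tau_{b:e})=\sum_{t=b+\ell}^{e-1}\zeta_t\,z(\tau_{t-\ell:t})+\sum_{t=b+n}^{e-1}\Big[\zeta_t\,z'(\tau_{t-n:t})+G_tf_t\Big].\tag{17}$$

A cut removes at most $\ell$ consecutive terms of the first sum. It removes at most $n$ consecutive terms of the second, which is empty unless the path is longer than $n$. The removed $z$-terms total at most $1/8$, and the removed $f$-terms at most $n^\gamma/8$. For small $c_1$, Burkholder's inequality bounds the removed $z'$-terms by $n^\gamma/8$ in $L^4$.

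Thus $u\in\mathcal U_\gamma$. If $z'=0$, the defect bound holds on every path. The martingale terms have mean zero, so for all $z,z'$,

$$J(\pi)=\mathbb E_\pi[G_nf(\tau_{0:n})].\tag{18}$$

**The prior.** Draw the entries of $z$ and $z'$ as independent centred Gaussians with standard deviations

$$\sigma=\frac1{8\ell^2},\qquad\sigma'=\frac{c_1n^{\gamma-1/2}}\ell,$$

and clip them to the ranges in Eq. 16. In the *ideal experiment*, the two entries used at time $t$ are replaced by fresh, unclipped Gaussians $Z_t,Z'_t$. Repeated scores of transition $t$ use the same $Z_t,Z'_t$. Let $\mathbb L_f$ be the law of the learner's observations in the ideal experiment.

**Lemma 3.** *For every learner, the true law of its observations is within $o(1)$ of $\mathbb L_f$ in total variation, uniformly in $f$ and $n$. Moreover,*

$$\mathrm{KL}(\mathbb L_0\|\mathbb L_f)\le C\,\mathbb E_{\mathbb L_0}\bigg[\sum_{n\le t<T}\frac{f_t^2}{\sigma^2+\sigma'^2}+\sum_{\substack{n\le t<T\\t\text{ rescored}}}\frac{f_t^2}{\sigma'^2}\bigg].\tag{19}$$

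*If $Q=0$, the same holds with $z'=0$, $\sigma'=0$ and no second sum.*

*Proof.* Sample each table entry when its window first occurs at a time with $G_t=1$. The two experiments can then be coupled to agree unless one of two events occurs.

The first is that a sampled entry is clipped. This has probability at most $4Te^{-\ell^2/2}$.

The second is that $\tau_{t-\ell:t}=\tau_{t'-\ell:t'}$ for some $t<t'$ with $G_t=G_{t'}=1$. This also covers repeated windows of length $n$. For fixed $t<t'$, it requires $S_{j+1}=S_{j+1-(t'-t)}$ for all $t'-\ell\le j<t'$. The right side is known at time $j$. Whenever $(S_j,A_j)$ is random, the match therefore has conditional probability at most $\kappa$, whatever the learner does. At least $g\ell$ such matches are needed. The second event thus has probability at most $T^2\kappa^{g\ell}=o(1)$.

For Eq. 19, apply the chain rule. Actions, transitions and choices of requests contribute nothing, and neither do scores with $G_t=0$ or $t<n$. For any other $t$, a score is $0$, $U_t$ or $U_t+U'_t$, depending on its context, where

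$$U_t=\zeta_tZ_t,\qquad U'_t=\zeta_tZ'_t+f_t.$$

The first score of transition $t$ contributes at most $f_t^2/(2\zeta_t^2(\sigma^2+\sigma'^2))$.

At the second request, reveal the whole pair $(U_t,U'_t)$. This can only increase the divergence, and it determines all later scores of that transition. The two laws of the pair are Gaussian with the same covariance. Their conditional divergence given the first answer therefore does not depend on the value of that answer. By the chain rule it is at most the divergence of the pair, which is $f_t^2/(2\zeta_t^2\sigma'^2)$. Since $|\zeta_t|\ge c$, Eq. 19 follows. □

### C.3 Lower bound in Theorem 1(1)

Take cells with $\eta=g/4$. Under hypothesis $i$, let $f=h\mathbf 1_{\mathcal B_i}$. The $\mathcal B_i$ are disjoint, so summing Eq. 19 over $i$ gives

$$\sum_i\mathrm{KL}(\mathbb L_0\|\mathbb L_i)\le Ch^2\Big(\frac T{\sigma^2+\sigma'^2}+\frac Q{\sigma'^2}\Big)\le C\ell^4h^2I(n).$$

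Choose

$$h=\min\Big\{n^{\gamma-1}/8,\ c\,\ell^{-2}\sqrt{M/I(n)}\Big\}\gtrsim\psi(n),$$

with $c$ small enough for Eq. 14. Draw $i$ uniformly. By Eq. 14 and Lemma 3, $\widehat\pi\notin\mathcal V_i$ with probability at least $1/8$.

By Eqs. 15 and 18, $J(\pi_i)\ge3gh/4$, while $J\le gh/4$ outside $\mathcal V_i$. The expected error is at least $gh/16\gtrsim\psi(n)$. □

If $Q=0$ and $\gamma\le1/2$, then $I(n)=T$, and the argument works with $z'=0$. This proves part 4 in that case.

### C.4 Proof of Theorem 2(2)

Let the next state be uniform on two states, whatever the current state and action. Then $G_t=1$ for all $t\ge\ell$. Let $\mathcal A=\{0,1\}$ and $\pi_\theta(1|s)=\theta\in[\frac14,\frac34]$.

For odd $n$, use Eq. 17 with $\gamma=0$, $z'=0$ and

$$f_\pm(\tau_{0:n})=\pm\frac{c_2}n\operatorname{sign}\sum_{j<n}(2A_j-1),\qquad c_2\le\tfrac18.$$

Add one half of the number of occurrences of the action pattern $10$. This added term is known to the learner, so Lemma 3 is unaffected. The total defect is at most $3/4$ on every path. The objective is

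$$J_\pm(\theta)=\tfrac12\theta(1-\theta)\pm\frac{c_2}n\,\omega(\theta),\qquad\omega(\theta)=2\Pr\big(\mathrm{Bin}(n,\theta)>n/2\big)-1.$$

With $x=\theta-\frac12$, differentiation gives

$$\omega'(\theta)=b_n(1-4x^2)^{(n-1)/2},\qquad b_n=2n\binom{n-1}{(n-1)/2}2^{-(n-1)}\in[c\sqrt n,C\sqrt n].$$

Hence $|\omega''|\le4nb_n|x|e^{-2(n-3)x^2}\le Cn$. For small $c_2$, it follows that $-\frac32\le J''_\pm\le-\frac12$.

Also $J'_\pm(\frac12)=\pm c_2b_n/n$. The two maximisers are therefore interior, lie on opposite sides of $\frac12$, and are at distance of order $n^{-1/2}$ from it. Both utilities are $\frac14$-nondegenerate. An output that is not strictly on the correct side of $\frac12$ loses at least $c/n$.

By Eq. 19, both divergences from $\mathbb L_0$ are at most $C\ell^4T/n^2$. This is at most $1/8$ for a suitable odd $n$ of order $\ell^2\sqrt T$. Apply Eq. 14 to the events $\{\widehat\theta>\frac12\}$ and $\{\widehat\theta<\frac12\}$. The error is at least $c/(\ell^2\sqrt T)$, so the regret is at least $c\sqrt T/\ln^4T$. □

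### C.5 Unlimited scores in an arbitrary MDP

We prove $\mathcal E(T,T)\gtrsim\Psi(T,T)$ for every $P$, using utilities that satisfy the defect bound on every path. This gives the lower bound in Theorem 1(2). It also completes part 4, since $\Psi(T,0)\asymp\Psi(T,T)$ when $\gamma\ge1/2$.

**The utility.** Take cells with $\eta=1/8$, and put $\delta=\min\{\frac12,\sqrt{nM/(8T)}\}$. Under hypothesis $i$, give each path $w$ of length $n$ an independent label $\xi(w)\in\{-1,0,1\}$ with

$$\Pr(\xi(w)=\pm1)=\frac{1\pm\delta\mathbf 1_{\mathcal B_i}(w)}{2n}.$$

Under hypothesis $0$, omit the $\delta$-term. With $w_t=\tau_{t-n:t}$, define

$$r(\tau_{t-2n:t})=\frac{n^\gamma}2\,\xi(w_t)\prod_{j=1}^n\mathbf 1\{\xi(w_{t-j})=0\},\qquad u(\tau_{b:e})=\sum_{t=b+2n}^er(\tau_{t-2n:t}).$$

Nonzero terms are more than $n$ steps apart, and a cut removes at most $2n-1$ consecutive terms. The defect is thus at most $n^\gamma$ on every path, and it is zero on paths shorter than $2n$. So $u\in\mathcal U_\gamma$.

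**Its objective.** We have $J(\pi)=\sum_v\mathbb P_\pi(v)r(v)$, summed over paths $v$ of length $2n$. Put

$$h=\tfrac12n^{\gamma-1}\delta\,(1-1/n)^n.$$

Then $h\ge cT^{-3/2}$, and $h\ge c\psi(n)$ for $Q=T$. We claim that, under hypothesis $i$,

$$\mathbb E_\xi\sup_{\pi\in\Pi}\big|J(\pi)-h\,\mathbb P_\pi(\mathcal B_i)\big|\le Cn^{D+3}(1-p)^{n/2}=o(h).\tag{20}$$

Two windows at different positions of a stationary path coincide with probability at most $(1-p)^n$, because each of $n$ actions must match one that is already determined. The same bound holds for windows of two independent paths.

If the $n+1$ windows of $v$ are distinct, then $\mathbb E_\xi r(v)=h\mathbf 1_{\mathcal B_i}(w_{2n})$. Hence

$$|\mathbb E_\xi J(\pi)-h\,\mathbb P_\pi(\mathcal B_i)|\le n^\gamma(n+1)^2(1-p)^n.$$

To control the fluctuation, group the paths $v$ by initial state and state–action counts. There are at most $|\mathcal S|(2n+1)^D$ groups. For one group, put

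$$\Delta(\pi)=\sum_{v\text{ in the group}}\mathbb P_\pi(v)\big(r(v)-\mathbb E_\xi r(v)\big).$$

Within a group, $\mathbb P_\pi(v)$ depends on $\pi$ only through a common deterministic factor. Therefore $\mathbb E_\xi\sup_\pi|\Delta(\pi)|=\sup_\pi\mathbb E_\xi|\Delta(\pi)|$. The variables $r(v)$ and $r(v')$ are independent unless $v$ and $v'$ share a window, so

$$\mathbb E_\xi\Delta(\pi)^2\le n^{2\gamma}(n+1)^2(1-p)^n.$$

Summing the square roots over the groups proves the inequality in Eq. 20. Its right side is $o(h)$ because $n\ge\ln^2T$.

By Markov's inequality, the supremum in Eq. 20 is at most $h/8$ with probability $1-o(1)$. On this event, Eq. 15 shows that every policy outside $\mathcal V_i$ loses at least $h/2$.

**Information.** Reveal $\xi(w_t)$ to the learner at every step. These labels determine all scores. A repeated window contributes no divergence. A new window contributes to $\mathrm{KL}(\mathbb L_0\|\mathbb L_i)$ only if it lies in $\mathcal B_i$, and then it contributes

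$$\frac1{2n}\ln\frac1{1-\delta^2}\le\frac{\delta^2}n.$$

The average divergence is at most $T\delta^2/(nM)\le1/8$. By Eq. 14, the expected error is at least $(\frac14-o(1))h/2\ge c\psi(n)$. □

### C.6 Proof of Theorem 3

For small $\varrho>0$, Eq. 4 provides $M\ge c\varrho^{-d}$ policies $\pi_i$ whose occupancy measures are more than $4\varrho$ apart. Let $\mathcal O_i$ be the ball of radius $\varrho$ around $\mu_{\pi_i}$. Fix a smooth $\chi:\mathbb R^D\to[0,1]$ supported in the unit ball, with $\chi(0)=1$. Put

$$F_i(\mu)=c_3\varrho^2\,\chi\big((\mu-\mu_{\pi_i})/\varrho\big).$$

The Hessian of $F_i$ is bounded by $Cc_3$. By Appendix A.1, its occupancy utility lies in $\mathcal U_0$ for a small $c_3$ independent of $\varrho$, and $J(\pi)=F_i(\mu_\pi)$.

Run the learner on $u=0$, and write $\widehat\mu_t=\widehat\mu(\tau_{0:t})$. Since $\|\widehat\mu_{t+1}-\widehat\mu_t\|\le1/(t+1)$, the sequence $\widehat\mu_1,\dots,\widehat\mu_T$ has total length at most $\ln T$. It therefore enters at most $1+\ln T/(2\varrho)$ of the balls. The point $\mu_{\widehat\pi}$ lies in at most one more.

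Take $\varrho=c(\ln T)^{-1/(d-1)}$ with $c$ small, so that $2+\ln T/(2\varrho)\le M/2$. Then for some $i$, with probability at least $1/2$, the ball $\mathcal O_i$ contains neither $\mu_{\widehat\pi}$ nor any $\widehat\mu_t$.

On this event, all scores with context $b=0$ also vanish under $F_i$. The learner therefore behaves identically under $F_i$ and loses $c_3\varrho^2$. Its expected error is at least $c_3\varrho^2/2$. □
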